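\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{The Fixed-Angle Most Informative Function Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The most informative function on the sphere at a fixed angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x,y$ be random unit vectors in $\R^n$ with inner product exactly $\rho$. Which $f:S^{n-1}\to\bits$ maximizes the mutual information $I(f(x);y)$? For noise with a monotone kernel, Kindler, O'Donnell, and Witmer answered this question at each fixed mean by rearrangement. Their inequality is false for fixed-angle noise when $0<\rho<1/\sqrt2$. We show that there is a sharp threshold at $|\rho|=c_*/n$, where $c_*=\sqrt{\pi/(2\pi-4)}=1.173\ldots$. For every $\eps>0$ and all $n\ge n_0(\eps)$, hemispheres are the only maximizers when $(c_*+\eps)/n\le|\rho|<1$, and a biased cap beats them when $|\rho|\le(c_*-\eps)/n$. Among unbiased functions the threshold is $1/n$. Both constants come from sharp inequalities for the first two Hermite levels of a bounded function.
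\end{abstract}

\section{The Courtade--Kumar problem at a fixed angle}

Courtade and Kumar~\cite{CK14} asked which one-bit summary of a random string says the most about a noisy copy of the string. Kindler, O'Donnell, and Witmer~\cite{KOW15} carried the question over to Gaussian space and the sphere. We study the spherical version in which the correlation is prescribed exactly.

\begin{problem}
Let $(x,y)$ be a uniformly random pair of points of $S^{n-1}$ with $\la x,y\ra=\rho$. Is $I(f(x);y)$ maximized among measurable $f:S^{n-1}\to\bits$ by the hemisphere $\chi(x)=\sgn(x_1)$?
\end{problem}

Every rotation-invariant noise on the sphere is a mixture of fixed-angle noises. Since $y$ may be replaced by $-y$, we assume $\rho\ge0$, and we write $\sigma=\sqrt{1-\rho^2}$. The noise operator $T=T_\rho$, given by $Tf(y)=\E[f(x)\mid y]$, is self-adjoint. Let $v$ denote the first coordinate of a uniform point of $S^{n-2}$. Its density is proportional to $(1-v^2)^{(n-4)/2}$. Let $F$ be the odd function with $F(t)=\Pr[|v|\le t]$ for $t\ge0$. Then
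\begin{equation}\label{eq:Tchi}
T\chi(y)=F\Bigl(\frac{\rho y_1}{\sigma\sqrt{1-y_1^2}}\Bigr).
\end{equation}
We measure information in nats and abbreviate $I(f(x);y)$ to $I(f)$. As in~\cite{KOW15},
\[
I(f)=\E\Phi(Tf)-\Phi(\E f),\qquad\text{where}\qquad
\Phi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\quad \Phi''(t)=\frac1{1-t^2}.
\]
The function $R(t)=\Phi(t)-t^2/2$ is convex on $[-1,1]$.

In Gaussian space we write $X$ for a standard Gaussian vector, $U_\rho$ for the noise operator, and $\Pi_k$ for the projection onto Hermite degree $k$; see~\cite{OD14}. We put $\W^k[f]=\|\Pi_kf\|^2$ and $\chi_s(X)=\sgn(X_1-s)$. Unmarked norms are $L^2$ norms. Finally, $N$ is a standard Gaussian variable, $\varphi$ is its density, $M(s)=2\int_0^s\varphi$, and
\[
b=2/\pi .
\]

\subsection{Prior work}

The conjecture of Courtade and Kumar on the discrete cube was proved in 2026 by several groups~\cite{CGJ+26,KT26,MB26,Ope26,KS26}. On the sphere, Kindler, O'Donnell, and Witmer considered noise whose density is a nondecreasing function of $\la x,y\ra$. Using the polarization method of Baernstein and Taylor~\cite{BT76}, they showed that caps maximize $\E\Psi(Tf)$ at each fixed mean, for every convex $\Psi$. They expected mean zero to be best for mutual information.

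Fixed-angle noise has been studied mostly through the quadratic quantity $\la f,Tf\ra$. Feige and Schechtman~\cite{FS02} work with a monotone kernel in their integrality gap for Max-Cut, whereas the gap in a given dimension is tied to the fixed-angle problem itself~\cite{OV20}. Kent and Pital\'ua-Garc\'ia~\cite{KP14} raised the problem on $S^2$ in connection with Bell inequalities. There hemispheres are usually not optimal: among odd functions, and for angles in $(0,\pi/2)$, they are optimal only at the angles $\pi/q$ with $q$ an integer~\cite{CGKP20}. For the Euclidean analogue, a stability calculation and simulations indicate that round sets do better in higher dimensions~\cite{LKC+23}. Klartag and Regev~\cite{KR11} analyzed $T_0$ by combining its eigenvalues with hypercontractivity, as we will do for small $\rho$. We know of no earlier work identifying a most informative function for fixed-angle noise.

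\section{An approach that does not work}

One would like to prove that replacing $f$ by a cap increases $\E\Psi(Tf)$ for every convex $\Psi$, and then optimize over caps. The first step is false, and large dimension does not rescue it.

\begin{proposition}\label{prop:fail}
Let $n\ge3$ and $0<\rho<1/\sqrt2$. There are a convex $\Psi$ and an $f:S^{n-1}\to\bits$ with $\E f=0$ such that $\E\Psi(Tf)>\E\Psi(T\chi)$.
\end{proposition}

\begin{proof}
The angle $\theta=\arccos\rho$ exceeds $\pi/4$, so we may choose $r\in(\pi/2-\theta,\theta)$. Let $B$ be the open cap of radius $r$ about $e_1$. By~\eqref{eq:Tchi}, $B=\{T\chi>t\}$ for some $t<1$. The function $T1_B$ vanishes near $e_1$, because $r<\theta$. It is positive just below the equator, because $r+\theta>\pi/2$. Form $f$ by negating $\chi$ on two small sets of equal measure, one in each of these places. Then
\[
\E(Tf-t)_+\ge\la Tf-t,1_B\ra>\la T\chi-t,1_B\ra=\E(T\chi-t)_+ .\qedhere
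\]
\end{proof}

\section{The problem in high dimensions}

Despite Proposition~\ref{prop:fail}, hemispheres are exactly optimal in high dimensions until the correlation drops to order $1/n$. Set
\[
c_*=(2-4/\pi)^{-1/2}=1.173\ldots .
\]

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is an $n_0$ such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $(c_*+\eps)/n\le|\rho|<1$, then $I(f)\le I(\chi)$ for every $f:S^{n-1}\to\bits$. Equality holds only if $f$ agrees almost everywhere with a rotation of $\chi$.
\item[(b)] If $|\rho|\le(c_*-\eps)/n$, then $I(f)>I(\chi)$ for some cap $f$ with $\E f\ne0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unbiased}
For every $\eps\in(0,1)$ there is an $n_0$ such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $(1+\eps)/n\le|\rho|<1$, then hemispheres are, up to null sets, the only maximizers of $I(f)$ among $f:S^{n-1}\to\bits$ with $\E f=0$.
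\item[(b)] If $|\rho|\le(1-\eps)/n$, then $I(f)>I(\chi)$ for some such $f$.
\end{enumerate}
\end{theorem}

The number $n_0$ does not depend on $\rho$, so the theorems cover arbitrarily small noise in each large dimension. We do not obtain an explicit value for $n_0$, and we do not identify the maximizers below the thresholds. The two constants come from the following result.

\begin{theorem}\label{thm:level}
Every $f:\R^d\to[-1,1]$ satisfies
\[
\W^1[f]+\Bigl(2-\frac4\pi\Bigr)\W^2[f]\le\frac2\pi\bigl(1-(\E f)^2\bigr).
\]
If $\E f=0$, then $\W^1[f]+\W^2[f]\le2/\pi$. In neither statement can the coefficient of $\W^2$ be replaced by a larger constant independent of $d$.
\end{theorem}

\paragraph{The proof idea.}
We use the two-step scheme familiar from stability theory~\cite{BE91}. Comparison with Gaussian space shows that a function with $I(f)\ge I(\chi)$ is close to a hemisphere. We then expand $I$ around that hemisphere. Two things obstruct a plain Taylor expansion. First, $\Phi'$ is infinite at $\pm1$, and $T\chi=\pm1$ on sets of positive measure. Second, the linear and quadratic terms nearly cancel as $\rho\to1$. Both are handled by a calibration inequality (Lemma~\ref{lem:calib}), which bounds any even convex functional of $Tf$ by a linear functional of $f$. At low noise we apply it to all of $R$, and show that the term $t^2/2$ of $\Phi$ gains more than the calibration loses.

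\paragraph{Two results from Gaussian space.}
We use Borell's theorem and a qualitative form of its dimension-free stability.

\begin{theorem}[\cite{Bor85,KOW15}]\label{thm:borell}
Let $f:\R^n\to\bits$ have the same mean as $\chi_s$. Let $\Psi$ be convex and continuous on $[-1,1]$, and let $0\le\rho<1$. Then $\E\Psi(U_\rho f)\le\E\Psi(U_\rho\chi_s)$.
\end{theorem}

\begin{theorem}[\cite{MN15}]\label{thm:MN}
Fix $r\in(0,1)$. Suppose $f_j:\R^{n_j}\to\bits$ satisfy $\E f_j\to0$ and $\la f_j,U_rf_j\ra\ge\frac2\pi\arcsin r-o(1)$. Then the $L^1$ distance from $f_j$ to the rotations of $\chi_0$ tends to $0$. In particular $\W^1[f_j]\to b$.
\end{theorem}

\section{The level-two inequality}

In this section we prove Theorem~\ref{thm:level}. We start with a function that will appear throughout the paper. Put
\[
\psi(s)=\E e^{-s|N|}=(1-M(s))e^{s^2/2},\qquad
\Lambda(s)=\psi(s)\psi(-s)=(1-M(s)^2)e^{s^2}.
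\]
If $N'$ is an independent copy of $N$, then $\Lambda(s)=\E\cosh(s(|N|-|N'|))$. So $\Lambda$ is even and has nonnegative Taylor coefficients. Computing the first few gives
\begin{equation}\label{eq:Lambda}
\Lambda(s)=1+\alpha s^2+D(s),\quad D(s)\ge\gamma s^4,\qquad
\alpha=1-b=0.363\ldots,\quad\gamma=\tfrac12-\tfrac23b=0.0755\ldots,
\end{equation}
where $D$ is increasing in $|s|$ and is $O(s^4)$ near $0$. Note that $2\alpha=2-4/\pi=c_*^{-2}<1$. The density of $|N|$ is below $1$, so $|N|$ stochastically dominates a uniform variable on $[0,1]$. Hence
\begin{equation}\label{eq:psi}
\psi(t)\le\frac{1-e^{-t}}t\le\frac1{1+t/2}\qquad(t>0).
\end{equation}

The next lemma reduces the theorem to one dimension. The idea of testing a second variation against translations is taken from~\cite{BBJ17,HT21}.

\begin{lemma}\label{lem:1d}
Let $\mu\in\R$ and $0<\lambda<1$. The maximum of $\mathcal Q(f)=\mu(\E f)^2+\W^1[f]+\lambda\W^2[f]$ over $f:\R^d\to[-1,1]$ is attained by a function of one coordinate.
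\end{lemma}

\begin{proof}
A maximizer $f$ exists by weak compactness. Write $f_k=\Pi_kf$ and $Q=\mu f_0+f_1+\lambda f_2$, and rotate so that $f_1$ is a multiple of $X_1$. Fix $i\ge2$. Let $\partial=\partial/\partial X_i$, with adjoint $\partial^*=X_i-\partial$.

The Hermite coefficients of $f$ vary smoothly when we dilate or translate the $i$th coordinate, since the change of variables can be moved onto the Gaussian density. Both operations preserve the constraint $|f|\le1$. The first derivative of $\mathcal Q$ under dilation vanishes, which says that $\la f,\partial^*(X_iQ)\ra=0$. The second derivative under translation is nonpositive, which says that
\[
\mu\|\partial f_1\|^2+\|\partial f_2\|^2+\lambda\|\partial f_3\|^2+\la f,\partial^*\partial^*Q\ra\le0 .
\]
Here $\partial f_1=0$, and the last term equals $-\la f,\partial^*\partial Q\ra=-\lambda\|\partial f_2\|^2$. Since $\lambda<1$, we get $\partial f_2=0$. Thus $f_1$ and $f_2$ depend only on $X_1$, and $\E[f\mid X_1]$ is also a maximizer.
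\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Take $\mu=b$ and $\lambda=2\alpha$. We must show that $\mathcal Q\le b$ in one dimension. Since $\mathcal Q$ is convex, replacing a maximizer by $\sgn Q$ does not decrease it. So we may assume $f=\pm(1-2\cdot1_{[s,t]})$, and by continuity that $s\le t$ are finite. With $E_s=e^{-s^2/2}$,
\begin{align*}
\mathcal Q(f)/b&=(1-M(t)+M(s))^2+(E_t-E_s)^2+\alpha(tE_t-sE_s)^2\\
&=1+2E_sE_t\bigl(\psi(-s)\psi(t)-1-\alpha st\bigr)-E_s^2D(s)-E_t^2D(t).
\end{align*}
It therefore suffices to prove
\[
\psi(-s)\psi(t)\le1+\alpha st+\sqrt{D(s)D(t)} .
\]
If $0\le s\le t$, there is equality at $t=s$, the left side decreases in $t$, and the right side does not. The case $s\le t\le0$ follows by reflection. If $s<0<t$, put $z=|s|t$. By~\eqref{eq:psi} the left side is at most $(1+\sqrt z/2)^{-2}$, and the right side is at least $1-\alpha z+\gamma z^2$. For $z\le1$ the former is at most $1/(1+z)\le1-z/2\le1-\alpha z$. For $z\ge1$ it is at most $4/9$, while the latter is at least $1-\alpha^2/(4\gamma)>1/2$. This proves the first inequality.

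For the second, fix $\lambda<1$ and let $\mu\to-\infty$ in Lemma~\ref{lem:1d}. Taking a weak limit of one-dimensional maximizers shows that $\W^1+\lambda\W^2$ has a one-dimensional maximizer among unbiased functions. By convexity we may take it to be the sign of a quadratic minus its median. Up to symmetries it is then $\chi_0$, which has $\W^1+\W^2=b$, or $1-2\cdot1_{[-s,t]}$ with $0<s\le t$ and $M(s)+M(t)=1$. In the latter case
\[
(\W^1+\W^2)/b=E_s^2(1+s^2/2)+E_t\bigl(E_t(1+t^2/2)-E_s(2-st)\bigr).
\]
This is at most $1$ provided $E_s(2-st)\ge1$. We have $s\le0.675$ and $t\ge2/3$. So $2E_s\ge1.59$, and $\sqrt b\,sE_s\le M(s)=\psi(t)E_t\le\frac34E_t$. Since $tE_t\le e^{-1/2}$, this gives $stE_s\le0.58$, as needed. Now let $\lambda\to1$.

For sharpness of the first inequality, note that
\begin{equation}\label{eq:half}
\frac{\W^1[\chi_s]}{1-(\E\chi_s)^2}=\frac b{\Lambda(s)},\qquad
\frac{\W^2[\chi_s]}{1-(\E\chi_s)^2}=\frac{bs^2}{2\Lambda(s)},
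\end{equation}
and take $s$ small. For the second, the unbiased function
\begin{equation}\label{eq:quadric}
\sgn\Bigl(\sum_{i\le d}(X_i^2-X_{d+i}^2)\Bigr)
\end{equation}
has $\W^2\ge b-o(1)$ as $d\to\infty$, by the Central Limit Theorem.
\end{proof}

\section{Functions near a hemisphere}\label{sec:near}

From now on $n\to\infty$ along a sequence, and $\rho$ and $f$ may depend on $n$. Constants $c,C>0$ do not depend on $n$ or on the truncation parameter $\tau$ introduced below. They may depend on a fixed degree or exponent, and on the limit of $\rho$.

\subsection{Passing from the sphere to Gaussian space}

Comparing two Beta integrals gives
\begin{equation}\label{eq:vmom}
\E(1-v^2)^{-n/4}\le C .
\end{equation}
So each fixed moment of $\sqrt n\,v$ and of $1/(1-v^2)$ is bounded for large $n$. Also, $F(z/\sqrt n)$ and its derivative converge locally uniformly to $M(z)$ and $M'(z)$.

Write $g^{=k}$ for the degree-$k$ spherical harmonic component of $g$. The operator $T$ multiplies it by the normalized Gegenbauer polynomial $G_k(\rho)=\E(\rho+i\sigma v)^k$; see~\cite{Sze75}. In particular
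\[
G_1=\rho,\qquad G_2=\rho^2-\frac{\sigma^2}{n-1},
\]
and $G_k(\rho)\to\rho^k$ uniformly in $\rho$ for fixed $k$. The numbers $\Gamma_k=\E(1-\sigma^2(1-v^2))^{k/2}$ decrease in $k$, and for $k\ge1$,
\begin{equation}\label{eq:Gamma}
|G_k|\le\Gamma_k,\qquad\Gamma_k\le C(\sigma^2k)^{-3},\qquad\Gamma_k\le C_k(\rho+n^{-1/2})^k .
\end{equation}
We also use hypercontractivity: on polynomials of a fixed degree, the $L^2$ and $L^4$ norms are comparable independently of $n$, both in Gaussian space and on the sphere.

We regard a function $g$ on the sphere as the function $g(X/|X|)$ on Gaussian space. For fixed $k$,
\begin{equation}\label{eq:transfer}
\|g^{=k}-\Pi_kg\|\le o(1)\sum_{j\le k}\|g^{=j}\| .
\end{equation}
Indeed, $\Pi_kg^{=j}=0$ for $j>k$. For $j\le k$, the function $(|X|/\sqrt n)^jg^{=j}$ is a homogeneous harmonic polynomial, so it has pure Hermite degree $j$, and it is within $o(1)\|g^{=j}\|$ of $g^{=j}$.

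Finally, since $1-r^j\le j(1-r)$ and $\E|X|^{-2}=1/(n-2)$, a spherical harmonic $g$ of degree $k$ satisfies
\begin{equation}\label{eq:dirichlet}
\|g\|^2-\la g,U_rg\ra\le(1-r)\E|\nabla g|^2=(1-r)\frac{k(k+n-2)}{n-2}\|g\|^2\qquad(0\le r\le1).
\end{equation}

\subsection{Replacing a function by a height function}

Suppose part (a) of Theorem~\ref{thm:main} or~\ref{thm:unbiased} fails. Then there are $n\to\infty$, correlations $\rho>0$ in the stated range, and admissible functions $f$, none of them almost everywhere equal to a hemisphere, with
\begin{equation}\label{eq:contra}
I(f)\ge I(\chi).
\end{equation}
We may assume that $\rho$ converges. Sections~\ref{sec:high}--\ref{sec:low} obtain a contradiction when the limit is $0$, lies in $(0,1)$, or is $1$.

Rotate $f$ so that $\E[f(x)x]$ is a nonnegative multiple of $e_1$, and put
\[
m=\E f,\qquad w=\frac{\chi-f}2,\qquad Z=\sqrt n\,x_1,\qquad L=\E\bigl[|w|\min(|Z|,1)\bigr]>0 .
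\]
Thus $w\chi\in\{0,1\}$. We have $2\E|wX_1|=\sqrt b-\sqrt{\W^1[f]}$ and $\E|wX_1|=(1+o(1))\E|wZ|$. Therefore
\begin{equation}\label{eq:close}
\W^1[f]\to b\quad\text{implies}\quad L\to0 .
\end{equation}
Let $\delta=L^{1/12}$, $w_0=w1_{\{|Z|\le\delta\}}$, and $L_0=\E|w_0Z|\le L$. Define the height function
\[
a(X_2,\dots,X_n)=\int w_0(z,X_2,\dots,X_n)\varphi(z)\,dz,\qquad\bar a=\E a .
\]
Let $H_i$ be the orthonormal Hermite polynomials.

\begin{lemma}\label{lem:trace}
We have $\|a\|^2\le\sqrt b\,L_0$, and $\|w^{=k}\|^2\le C(k+1)L$ for all $k\ge0$, with $C$ absolute. If $L\to0$, then $\|\Pi_1a\|=o(\sqrt L)$, and for each fixed $k$,
\[
\|w^{=k}-A_k\|=o(\sqrt L),\qquad\text{where}\quad A_k=\sum_{i=0}^kH_i(0)H_i(X_1)\,\Pi_{k-i}a .
\]
\end{lemma}

\begin{proof}
If $0\le g\le1$, then $(\int_0^\infty g\varphi)^2\le2\varphi(0)\int_0^\infty zg\varphi$. The two half-lines contribute to $a$ with opposite signs, so $\|a\|^2\le\sqrt b\,\E|w_0X_1|\le\sqrt b\,L_0$.

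Next let $X,Y$ be $r$-correlated Gaussian vectors. By symmetry, and then by Jensen's inequality in $|X|$,
\[
\la w,U_rw\ra\le2\E\bigl[|w(X)|1_{\{|Y_1|\le|X_1|\}}\bigr]
\le\frac{2\E[|w|\min(|X_1|,1)]}{\sqrt{1-r^2}}\le\frac{2L}{\sqrt{1-r^2}} .
\]
The operator $U_r$ is positive semidefinite and commutes with rotations, so the left side is at least $\la w^{=k},U_rw^{=k}\ra$. For $1-r=(2k+2)^{-2}$ this is at least $\frac12\|w^{=k}\|^2$, by~\eqref{eq:dirichlet}. This proves the second bound.

Now write $\Pi_kw=\sum_iH_i(X_1)\Pi_{k-i}a_i$, where $a_i=\int wH_i\varphi\,dz$. By the dual form of hypercontractivity and H\"older's inequality,
\[
\|\Pi_{k-i}(a_i-H_i(0)a)\|\le C\|w_0\,(H_i(X_1)-H_i(0))\|_{3/2}+C\|w-w_0\|_{5/3}\|H_i\|_{15}.
\]
The first term is $O(L^{2/3})$, because $X_1=Z|X|/\sqrt n$ and the radial factor is independent of $x$ with bounded moments. The second is $O((L/\delta)^{3/5})=O(L^{11/20})$. Hence $\|\Pi_kw-A_k\|=o(\sqrt L)$, and~\eqref{eq:transfer} lets us replace $\Pi_kw$ by $w^{=k}$. Lastly, $\Pi_1w$ is a multiple of $X_1$, so it is orthogonal to $A_1=\Pi_1a$. This forces $\|\Pi_1a\|=o(\sqrt L)$.
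\end{proof}

Suppose $L\to0$. The cases $k\le2$ of the lemma give
\begin{equation}\label{eq:low}
m^2=4\bar a^2+o(L),\qquad\|w^{=1}\|^2=o(L),\qquad\|w^{=2}\|^2\le\|a-\bar a\|^2+\tfrac12\bar a^2+o(L).
\end{equation}
By Mehler's formula, $\kappa_r(z):=\sum_ir^iH_i(0)H_i(z)$ is the density of $\sqrt{1-r^2}\,N$ relative to that of $N$. In particular $\kappa_r(0)=(1-r^2)^{-1/2}$. If $r_n\to r\in(0,1)$, then~\eqref{eq:Gamma} and $\|A_k\|\le\|a\|$ allow us to sum the lemma over $k$. We obtain
\begin{equation}\label{eq:sum}
\|T_{r_n}w-\kappa_r(X_1)U_ra\|=o(\sqrt L),\qquad
\la w,T_{r_n}w\ra=\frac{\la a,U_ra\ra}{\sqrt{1-r^2}}+o(L).
\end{equation}
Moreover $(T_{r_n}w)^2/L$ is uniformly integrable. This is because $T_{r_n}w/\sqrt L$ is bounded in $L^2$ and is uniformly approximated there by polynomials of bounded degree.

For the linear terms we use one more formula. Let $g$ be an odd nondecreasing function of $\sqrt n\,y_1$, and put $V=\sigma\sqrt{n(1-x_1^2)}\,v$. Then
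\begin{equation}\label{eq:linear}
Tg(x)=\tfrac12\E\bigl[g(V+\rho Z)-g(V-\rho Z)\bigr].
\end{equation}
In particular $w\cdot Tg\ge0$ pointwise.

\subsection{A calibration inequality}

The next lemma is a continuous form of Edmonds's greedy bound for submodular functions~\cite{Edm70}. For nonlocal perimeters, bounds of this kind appear as calibrations in~\cite{Cab20,Pag20}. Define $u$ by $x_1=\rho y_1+\sigma\sqrt{1-y_1^2}\,u$. Given $y$, it is distributed as $v$. Put $t_r=T[\sgn(Z-r)]$.

\begin{lemma}\label{lem:calib}
Let $\Psi$ be even, convex and continuous on $[-1,1]$, and differentiable in the interior. For $r\in[\frac12,1]$,
\[
\E[\Psi(Tf)-\Psi(T\chi)]\le2\E\bigl[|w|P_r(|Z|)\bigr],\quad
P_r(z)=\begin{cases}
\E[\Psi'(F(u))\mid Z=z],&0\le z<r,\\[1ex]
\E\Bigl[\dfrac{\Psi(1)-\Psi(t_r(y))}{1+t_r(y)}\Bigm|Z=z\Bigr],&z>r.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $y$. The variable $\xi=-F(u)=t_Z(y)$ is uniform on $[-1,1]$ and decreases with $Z$. Let $\Psi_y$ be $\Psi$ with its graph replaced by chords over $[-1,t_r(y)]$ and $[t_{-r}(y),1]$. Then $\Psi_y$ is convex and $\Psi_y\ge\Psi$, with equality at $T\chi(y)$.

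Put $g(t)=\Pr[f(x)=1\mid y,\ \xi=t]$. Then $0\le g\le1$ and $\int_{-1}^1g=1+Tf(y)$. Since $\Psi_y'$ is nondecreasing,
\[
\Psi_y(Tf(y))-\Psi_y(-1)\le\int_{-1}^1g\,\Psi_y'=\E[(1+f(x))\Psi_y'(\xi)\mid y].
\]
For $f=\chi$ this is an equality. Subtracting gives
$\Psi(Tf(y))-\Psi(T\chi(y))\le-2\E[w(x)\Psi_y'(\xi)\mid y]$.
Now average over $y$ and condition on $x$. The symmetry $(x,y)\mapsto(-x,-y)$ handles $Z<0$.
\end{proof}

For $0<\tau<1$, let $\Phi_\tau$ be the even function on $\R$ with $\Phi_\tau(0)=0$ and $\Phi_\tau''(t)=1/\max(1-t^2,\tau)$. Put $R_\tau=\Phi_\tau-t^2/2$. Both $R_\tau$ and $\Theta_\tau=\Phi-\Phi_\tau$ are convex. Estimating $P_r$ gives the following; the calculations are in Appendix~\ref{app:calib}.

\begin{lemma}\label{lem:penalty}
The following hold for large $n$.
\begin{enumerate}
\item[(a)] For all $\rho,\tau\in(0,1)$, we have $\E[\Theta_\tau(Tf)-\Theta_\tau(T\chi)]\le C\tau^{1/8}L$.
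\item[(b)] If $\rho\to1$, then $\E[R(Tf)-R(T\chi)]\le\sigma L+C\sigma\E[|w|1_{\{|Z|\ge1/2\}}]$.
\end{enumerate}
\end{lemma}

\section{The case of high noise}\label{sec:high}

\subsection{Locating the thresholds}

\begin{lemma}\label{lem:expand}
Suppose $\eta=\rho+1/n\to0$, and let $f:S^{n-1}\to\bits$ be any sequence of functions, with means $m$. If $|m|\to1$, then $I(f)=o(\eta^2)$. If $|m|$ stays away from $1$, then
\[
I(f)=\frac{\rho^2\W^1[f]+G_2^2\W^2[f]}{2(1-m^2)}+o(\eta^2).
\]
\end{lemma}

\begin{proof}
Write $d=Tf-m=d'+d''$, where $d'=\rho f^{=1}+G_2f^{=2}$. By~\eqref{eq:Gamma}, $\|d''\|^2\le C\eta^3(1-m^2)$. By hypercontractivity and its dual,
\[
\|d'\|_4^2\le C\eta^2\min_\pm\|f\pm1\|_{4/3}^2\le C\eta^2(1-m^2)^{3/2}.
\]
Relative entropy is at most $\chi^2$-divergence, so $I(f)\le\|d\|^2/(1-m^2)$ for nonconstant $f$. This gives the first claim. If $|m|$ stays away from $1$, then
\[
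\Phi(m+d)-\Phi(m)-\Phi'(m)d=\frac{d^2}{2(1-m^2)}+O(\min(|d|^3,d^2)).
\]
The error is $O(|d'|^3+d''^2)$. Take expectations and use~\eqref{eq:transfer}.
\end{proof}

In particular $I(\chi)=b\rho^2/2+o(\eta^2)$.

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:unbiased}(b)]
Here $\rho=O(1/n)$, so $G_2^2=(1+o(1))/n^2$. For fixed $s$, the cap $f=\sgn(Z-s)$ satisfies $\|f-\chi_s\|\to0$. By Lemma~\ref{lem:expand} and~\eqref{eq:half},
\[
n^2\bigl(I(f)-I(\chi)\bigr)=\frac b{2\Lambda(s)}\Bigl(\frac{s^2}2-(n\rho)^2(\Lambda(s)-1)\Bigr)+o(1).
\]
As $s\to0$ we have $\Lambda(s)-1\sim s^2/(2c_*^2)$. So if $n\rho\le c_*-\eps$, a small fixed $s$ makes the right side bounded below by a positive constant.

If $n\rho\le1-\eps$, take the function~\eqref{eq:quadric} with $d$ fixed and so large that $\W^2>b(1-\eps)^2$. Lemma~\ref{lem:expand} shows that it beats $\chi$.
\end{proof}

We return to~\eqref{eq:contra} and assume $\rho\to0$. Then $\rho\ge1/n$, and $G_2^2\le(\lambda+o(1))\rho^2$ for a constant $\lambda$. We have $\lambda<2\alpha$ for Theorem~\ref{thm:main}, and $\lambda<1$ with $m=0$ for Theorem~\ref{thm:unbiased}. By Lemma~\ref{lem:expand}, $|m|$ stays away from $1$ and
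\[
\W^1[f]+\lambda\W^2[f]\ge b(1-m^2)-o(1).
\]
Theorem~\ref{thm:level} gives the opposite inequality with a strictly larger coefficient of $\W^2$. Hence $\W^2[f]\to0$ and $\W^1[f]\ge b(1-m^2)-o(1)$. Halfspaces maximize $\W^1$ at fixed mean, so~\eqref{eq:half} now forces $m\to0$ and $\W^1[f]\to b$. By~\eqref{eq:close}, $L\to0$.

\subsection{The expansion}

By~\eqref{eq:Tchi}, the derivative of $T\chi$ with respect to $\sqrt n\,y_1$ is $(\sqrt b+o(1))\rho$, locally uniformly. So~\eqref{eq:linear} gives $\la w,T^2\chi\ra\ge(\sqrt b-o(1))\rho^2L$. By Lemma~\ref{lem:trace} and~\eqref{eq:Gamma}, for each fixed $K$,
\begin{equation}\label{eq:tailK}
\sum_{k\ge K}G_k^2\|w^{=k}\|^2\le CL\,\Gamma_K\sum_{k\ge1}(k+1)\Gamma_k\le C\rho^{K/2}L .
\end{equation}
Taking $K=6$ and using $\Gamma_3^2\le C\rho^3$, we see that all levels $k\ge3$ together contribute $O(\rho^3L)$. With~\eqref{eq:low} this gives
\begin{align}
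\tfrac12\bigl(\Var[Tf]-\Var[T\chi]\bigr)&=-2\la w,T^2\chi\ra+2\sum_{k\ge1}G_k^2\|w^{=k}\|^2\notag\\
&\le-2\rho^2\bigl(\sqrt b\,L-\lambda\|a-\bar a\|^2-\tfrac\lambda2\bar a^2-o(L)\bigr).\label{eq:quadhigh}
\end{align}

\begin{lemma}\label{lem:Rhigh}
$\E[R(Tf)-R(T\chi)]-R(m)\le2b\rho^2\bar a^2+o(\rho^2L)$.
\end{lemma}

\begin{proof}
Take $\tau=\rho^{24}$. By Lemma~\ref{lem:penalty}(a) we may replace $R$ by $R_\tau$. Put $g=T\chi$ and $d=Tf-m-g$. Then $\E d=0$, $\|d\|^2=O(\rho^2L)$, and $m^2=O(L)$.

By~\eqref{eq:Tchi}, $\|g\|_p\le C_p\rho$ for each fixed $p$. So the event $\mathcal B=\{|g|>\sqrt\rho\}$ has probability smaller than any power of $\rho$. Split $d=d'+d''$ into levels below $60$ and the rest. Then $\|d'\|_4\le C\|d\|$, and $\|d''\|^2\le C\rho^{30}L$ by~\eqref{eq:tailK}. Consequently
\begin{equation}\label{eq:bad}
\tau^{-1}\E[d^21_{\mathcal B}]+\E\min(d^2,d^4)=o(\rho^2L).
\end{equation}
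We now write $\E[R_\tau(Tf)-R_\tau(g)-R_\tau(m)]=\E[J_1+J_2d+R_\tau'(g)d+J_3]$, where
\begin{align*}
J_1&=R_\tau(m+g+d)-R_\tau(m+g)-R_\tau'(m+g)d,\\
J_2&=R_\tau'(m+g)-R_\tau'(m)-R_\tau'(g),\\
J_3&=\tfrac12\bigl(R_\tau(g+m)+R_\tau(g-m)\bigr)-R_\tau(g)-R_\tau(m).
\end{align*}
In $J_3$ we used that $g$ is symmetrically distributed. Recall that $R(t)=t^4/12+O(t^6)$. Off $\mathcal B$,
\[
J_1\le o(1)d^2+C\min(d^2,d^4),\qquad|J_2|\le o(1)|mg|,\qquad J_3\le(\tfrac12+o(1))m^2g^2 .
\]
On $\mathcal B$ these three quantities are at most $d^2/\tau$, $2|m|/\tau$, and $m^2/\tau$. Using~\eqref{eq:bad} and Cauchy--Schwarz, $\E[J_1+J_2d]\le o(\rho^2L)$. Since $\E g^2=(b+o(1))\rho^2$, we also have $\E J_3\le(b/2+o(1))\rho^2m^2$. Finally $\E[R_\tau'(g)d]=-2\la w,TR_\tau'(g)\ra\le0$ by~\eqref{eq:linear}. The lemma follows from~\eqref{eq:low}.
\end{proof}

Adding the lemma to~\eqref{eq:quadhigh},
\[
I(\chi)-I(f)\ge2\rho^2\Bigl(\sqrt b\,L-\lambda\|a-\bar a\|^2-\bigl(\tfrac\lambda2+b\bigr)\bar a^2-o(L)\Bigr).
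\]
Here $\|a-\bar a\|^2+\bar a^2\le\sqrt b\,L$ and $\lambda<1$. For Theorem~\ref{thm:main} we have $\lambda/2+b<\alpha+b=1$, and for Theorem~\ref{thm:unbiased} we have $\bar a^2=o(L)$. In both cases the right side is eventually positive, contradicting~\eqref{eq:contra}.

\section{The case of constant noise}\label{sec:const}

Assume $\rho\to r\in(0,1)$, and write $\sigma_r=\sqrt{1-r^2}$.

\paragraph{Closeness to a hemisphere.}
By~\eqref{eq:Gamma} and~\eqref{eq:transfer}, $\|Tg-U_rg\|\to0$ uniformly over $|g|\le1$. Put $I_r(g)=\E\Phi(U_rg)-\Phi(\E g)$. Then~\eqref{eq:contra} gives $I_r(f)\ge I_r(\chi_0)-o(1)$. Let $\chi_s$ have mean $m$. Theorem~\ref{thm:borell}, applied to $R$ and to $t^2$, gives
\[
I_r(\chi_s)-I_r(f)\ge\tfrac12\bigl(\|U_r\chi_s\|^2-\|U_rf\|^2\bigr)\ge0 .
\]
Integrating the identity $\frac d{dt}\E\Phi(U_tg)=\frac1t\E[\Phi''(U_tg)|\nabla U_tg|^2]$ yields
\[
I_r(\chi_s)=b\int_0^r\frac t{1-t^2}\,\E\Bigl[\Lambda\Bigl(\frac{tN-s}{\sqrt{1-t^2}}\Bigr)^{-1}\Bigr]dt .
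\]
This is strictly decreasing in $|s|$, since $1/\Lambda$ and $\varphi$ are both even and strictly decreasing on $[0,\infty)$. It follows that $s\to0$ and $\|U_rf\|^2\to\|U_r\chi_0\|^2$. Theorem~\ref{thm:MN} at correlation $r^2$, together with~\eqref{eq:close}, gives $L\to0$.

\paragraph{The expansion.}
Fix $\tau$, and put $B=\E[\Phi_\tau''(U_r\chi_0)\kappa_r(X_1)^2]\ge1$. Since $U_r\chi_0=M(rX_1/\sigma_r)$ and $\kappa_r(z)=\sigma_r^{-1}e^{-r^2z^2/(2\sigma_r^2)}$,
\begin{equation}\label{eq:B}
(1-r^2)B\le\E[\Lambda(rN/\sigma_r)^{-1}]<1 .
\end{equation}
The function $\Phi_\tau''$ is bounded and uniformly continuous, and $(Tw)^2/L$ is uniformly integrable. So Taylor's theorem and~\eqref{eq:sum} give
\[
\E[\Phi_\tau(Tf)-\Phi_\tau(T\chi)]=-2\la w,Tg\ra+2B\|U_ra\|^2+o(L),\qquad g=\Phi_\tau'(T\chi).
\]
As a function of $\sqrt n\,y_1$, the function $g$ has derivative converging locally uniformly to $r\sqrt b\,\Phi_\tau''(U_r\chi_0)\kappa_r$. By~\eqref{eq:linear} and the description of $\kappa_r$ as a density,
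\[
Tg\ge(\sqrt b\,r^2B-o(1))Z\quad\text{for }0\le Z\le\delta .
\]
Since $\Phi_\tau''\ge1$, the same formula gives $Tg\ge c\min(Z,1)$ for all $Z\ge0$, with $c$ independent of $\tau$.

By Lemma~\ref{lem:trace}, $\|U_ra\|^2\le\bar a^2+r^4\|a-\bar a\|^2+o(L)$. By~\eqref{eq:low}, $\Phi(m)\ge2\bar a^2-o(L)$. Adding Lemma~\ref{lem:penalty}(a), we obtain
\[
\tfrac12\bigl(I(\chi)-I(f)\bigr)\ge\sqrt b\,\bigl(r^2B-\max(B-1,r^4B)\bigr)L_0+c(L-L_0)-C\tau^{1/8}L-o(L).
\]
By~\eqref{eq:B} and $B\ge1$, the coefficient of $L_0$ is bounded below by a positive constant independent of $\tau$. For a small enough fixed $\tau$, this contradicts~\eqref{eq:contra}.

\section{The case of low noise}\label{sec:low}

Assume $\rho\to1$, at an arbitrary rate. The probability that $f$ differs at two points with correlation $\cos\beta$ is subadditive in $\beta\in[0,\pi]$. On the sphere this is a union bound along a random great circle. The same holds in Gaussian space, where Kindler and O'Donnell~\cite{KO12} used it to prove cases of Borell's theorem. For $\chi$ the probability is exactly $\beta/\pi$ in both settings.

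\subsection{Closeness to a hemisphere}

We need a comparison with Gaussian noise whose error is small relative to $\sigma$. The following lemma is proved in Appendix~\ref{app:eigen}.

\begin{lemma}\label{lem:eigen}
Let $K$ be the operator on $L^2(S^{n-1})$ with $\la g,Kh\ra=\la g,U_\rho h\ra$, and let $K_k$ be its eigenvalue on degree $k$. If $n\to\infty$ and $\rho\to1$, then $|K_k-G_k|\le o(1)(1-G_k)$, uniformly in $k$. Also $G_k\ge-1/(n-1)$ on $[0,1]$.
\end{lemma}

For even convex $\Psi$, put
\[
\mathcal H_\Psi[g]=\E[\Psi(1)-\Psi(g)],\qquad
\mathcal J_\Psi=\varphi(0)\int\bigl(\Psi(1)-\Psi(M(z))\bigr)dz .
\]
By~\eqref{eq:Tchi} we have $|T\chi(y)|\ge F(\rho|y_1|/\sigma)$. The density of $\sqrt n\,y_1$ is at most $\varphi(0)+o(1)$, and $1-F(z/\sqrt n)\le Cz^{-4}$ for $z>0$. Dominated convergence therefore gives $\mathcal H_\Phi[T\chi]\le(\mathcal J_\Phi+o(1))\sigma$. By~\eqref{eq:contra},
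\begin{equation}\label{eq:Hf}
\Phi(m)+\mathcal H_\Phi[Tf]\le(\mathcal J_\Phi+o(1))\sigma .
\end{equation}
In particular $m\to0$. Also, since $G_k\ge-1/2$,
\[
\mathcal E:=\la f,f-Tf\ra\le2(1-\|Tf\|^2)\le4\mathcal H_\Phi[Tf]=O(\sigma).
\]

Fix $\tau$. By convexity and Lemma~\ref{lem:eigen},
\begin{align*}
\E[\Phi_\tau(Tf)-\Phi_\tau(U_\rho f)]&\le\la\Phi_\tau'(Tf),(T-K)f\ra\\
&\le\Phi_\tau'(1)\,|\la f,(T-K)f\ra|+\tau^{-1}\|Tf-f\|\,\|(T-K)f\|\le o(1)\,\mathcal E .
\end{align*}
As $\mathcal H_{\Phi_\tau}\le\mathcal H_\Phi$, this and~\eqref{eq:Hf} give
\[
\tfrac12(1-\|U_\rho f\|^2)+\mathcal H_{R_\tau}[U_\rho f]\le(\mathcal J_\Phi+o(1))\sigma .
\]
Let $\chi_s$ have mean $m$, so that $s\to0$. By Theorem~\ref{thm:borell} and Fatou's lemma,
$\mathcal H_{R_\tau}[U_\rho f]\ge\mathcal H_{R_\tau}[U_\rho\chi_s]\ge(\mathcal J_{R_\tau}-o(1))\sigma$.
As $\tau\to0$, the difference $\mathcal J_\Phi-\mathcal J_{R_\tau}$ tends to $\frac12\varphi(0)\int(1-M^2)=\sqrt2/\pi$. Writing $\vartheta=\arccos(\rho^2)\sim\sqrt2\,\sigma$, we conclude that
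\[
\tfrac12\bigl(1-\la f,U_{\cos\vartheta}f\ra\bigr)\le(1+o(1))\vartheta/\pi .
\]
Apply subadditivity with $\lfloor\pi/(4\vartheta)\rfloor$ steps. Since $\la f,U_rf\ra$ is uniformly Lipschitz in $r$ near $1/\sqrt2$, we get $\la f,U_{1/\sqrt2}f\ra\ge\frac12-o(1)$. Theorem~\ref{thm:MN} and~\eqref{eq:close} give $L\to0$.

\subsection{The expansion}

Put
\[
\Delta(\beta)=\la\chi,T_{\cos\beta}\chi\ra-\la f,T_{\cos\beta}f\ra=4\la w,T_{\cos\beta}\chi\ra-4\la w,T_{\cos\beta}w\ra .
\]
This function is subadditive. Fix $\beta_0\in(0,\pi/4)$, put $r=\cos\beta_0$, and let $\beta'$ be any sequence tending to $\beta_0$. By~\eqref{eq:Tchi}, \eqref{eq:sum} and Lemma~\ref{lem:trace},
\begin{align*}
\la w,T_{\cos\beta'}\chi\ra&\ge\frac{\sqrt b\,r}{\sin\beta_0}L_0+c(L-L_0)-o(L),\\
\la w,T_{\cos\beta'}w\ra&\le\frac{\sqrt b\,r^2}{\sin\beta_0}L_0+\bar a^2\sin\beta_0+o(L),
\end{align*}
where $c$ is an absolute constant. For $0<\beta\le2\arccos\rho$, take $\beta'=\lfloor\beta_0/\beta\rfloor\beta$. Then, uniformly in such $\beta$,
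\[
\frac{\Delta(\beta)}\beta\ge\frac{\Delta(\beta')}{\beta'}\ge\frac{4\sqrt b\,r(1-r)}{\beta_0\sin\beta_0}L_0+\frac{4c}{\beta_0}(L-L_0)-4\bar a^2-o(L).
\]
The coefficient of $L_0$ tends to $2\sqrt b$ as $\beta_0\to0$.

Now $T^2=\E T_{\cos\beta}$ for the random angle with $\cos\beta=\rho^2+\sigma^2v$. This angle is at most $2\arccos\rho$, and $\E\beta=(\sqrt2+o(1))\sigma$. Since $\sqrt{2b}=2/\sqrt\pi>1.12$, every sufficiently small fixed $\beta_0$ gives
\[
\tfrac12\bigl(\|T\chi\|^2-\|Tf\|^2\bigr)\ge\sigma\Bigl(1.1L_0+\frac c{\beta_0}(L-L_0)-3\bar a^2-o(L)\Bigr).
\]
Lemma~\ref{lem:penalty}(b) bounds the loss from $R$ by $\sigma L_0+C\sigma(L-L_0)$, with $C$ independent of $\beta_0$. By~\eqref{eq:low}, $3\sigma\bar a^2\le\sigma m^2+o(\sigma L)\le\Phi(m)+o(\sigma L)$. Therefore
\[
I(\chi)-I(f)\ge\sigma\Bigl(0.1L_0+\Bigl(\frac c{\beta_0}-C\Bigr)(L-L_0)-o(L)\Bigr).
\]
For small $\beta_0$ this contradicts~\eqref{eq:contra}. All three cases are now excluded, which completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:unbiased}.\qed

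\appendix

\section{Proof of Lemma~\ref{lem:penalty}}\label{app:calib}

We first record two bounds on $F$. For $0\le t<1$, substitute $1-z^2=(1-t^2)(1-v^2)$ in the integral $\int_t^1(1-z^2)^{(n-4)/2}dz$. Since $z\le t+|v|$, this gives
\[
1-F(t)\ge(1-t^2)^{(n-2)/2}\,\E\frac{|v|}{t+|v|}\ge\frac{c(1-t^2)^{(n-2)/2}}{1+\sqrt n\,t}.
\]
Consequently
\begin{equation}\label{eq:F}
1-F(t)\ge c(1-t^2)^n,\qquad\frac{(1-t^2)F'(t)}{1-F(t)}\le C\sqrt n\,(1+\sqrt n\,t).
\end{equation}

Write $p=x_1$, $q=y_1$, $\bar p=\sqrt{1-p^2}$, and $\bar q=\sqrt{1-q^2}$. Conditioned on $x$ we may write $q=\rho p+\sigma\bar pv$. Direct calculation, with $v$ held fixed in the derivative, gives
\begin{equation}\label{eq:geom}
u=\frac{\sigma p-\rho\bar pv}{\bar q},\qquad
\bar q^2(1-u^2)=\bar p^2(1-v^2),\qquad
\frac{\partial u}{\partial p}=\frac{\sigma(1-u^2)}{\bar p^2\bar q}.
\end{equation}
In particular both $\bar q^2$ and $1-u^2$ are at least $\bar p^2(1-v^2)$, and $u^2\le p^2+v^2$.

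\paragraph{The range $0\le Z<r$.}
By the symmetry $v\mapsto-v$, we have $P_r(0)=0$. Suppose $0\le\Psi''\le\Phi''$. Then
\begin{equation}\label{eq:Pprime}
P_r'(Z)=\sigma\E_v\Bigl[\Psi''(F(u))\,\frac{F'(u)(1-u^2)}{\sqrt n\,\bar p^2\bar q}\Bigr].
\end{equation}
By~\eqref{eq:F}, the expression in brackets is at most $C(1+\sqrt n|v|)(1-v^2)^{-1/2}$. This is bounded in $L^2$, and it also justifies the differentiation.

For $\Psi=\Theta_\tau$, the bracket vanishes unless $1-|F(u)|<\tau$. By~\eqref{eq:F} and~\eqref{eq:geom}, $1-|F(u)|\ge c(1-v^2)^n$. So that event has probability at most $C\tau^{1/4}$, by~\eqref{eq:vmom}. Cauchy--Schwarz gives
\begin{equation}\label{eq:nearTheta}
P_r(Z)\le C\tau^{1/8}Z .
\end{equation}

For $\Psi=R$ and $\rho\to1$, we have $\sqrt n\,(u+v)\to0$ and $\bar q\to1$ in probability, uniformly in $0\le Z\le1$. So the expectation in~\eqref{eq:Pprime} converges uniformly to
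\[
2\int R''(M)\varphi^2=\frac1\pi\int\frac{dz}{\Lambda(z)}-\frac1{\sqrt\pi}\le\frac1{\sqrt{\alpha+2\sqrt\gamma}}-\frac1{\sqrt\pi}<0.49 .
\]
Here we used~\eqref{eq:Lambda} and $\int(1+\alpha z^2+\gamma z^4)^{-1}dz=\pi/\sqrt{\alpha+2\sqrt\gamma}$. Thus, for large $n$,
\begin{equation}\label{eq:nearR}
P_r(Z)\le\sigma Z/2 .
\end{equation}

\paragraph{The range $Z>r$.}
Put $h=r/\sqrt n<p$ and $\zeta=(h-\rho q)/(\sigma\bar q)$, so that $1+t_r(y)=1-F(\zeta)$. We claim that if $\zeta>0$, then
\[
1-\zeta^2\ge(1-9/n)(1-v^2)^2 .
\]
There are three cases.
\begin{itemize}
\item If $q\le\rho h$, then $0\le\rho h-q\le\sigma\sqrt{1-h^2}\,|v|$. The claim follows from the identity $\sigma^2\bar q^2(1-\zeta^2)=\sigma^2(1-h^2)-(q-\rho h)^2$.
\item If $\rho h<q\le0.9$, then $\zeta\le\sigma h/\bar q\le3/\sqrt n$.
\item If $q>0.9$, then $\zeta>0$ forces $\rho<0.1$ for large $n$, so $\bar p$ and $v$ both exceed $0.8$. Since $\zeta<u$, we get $1-\zeta^2\ge\bar p^2(1-v^2)\ge(1-v^2)^2$.
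\end{itemize}
By the claim, \eqref{eq:F} and~\eqref{eq:vmom},
\begin{equation}\label{eq:negmom}
\E\bigl[(1+t_r(y))^{-1/8}\mid x\bigr]\le C\qquad(Z>r).
\end{equation}

Since $-\Theta_\tau'(t)\le\max\{0,\ln(\tau/(1+t))\}$, we have
\[
\frac{\Theta_\tau(1)-\Theta_\tau(t)}{1+t}\le C\Bigl(\frac\tau{1+t}\Bigr)^{1/8}.
\]
So for $\Psi=\Theta_\tau$, \eqref{eq:negmom} gives $P_r(Z)\le C\tau^{1/8}$. Together with~\eqref{eq:nearTheta} and Lemma~\ref{lem:calib} at $r=1$, this proves part (a).

For part (b), use $(R(1)-R(t))/(1+t)\le C(1-t)^{1/2}(1+t)^{-1/16}$. By Cauchy--Schwarz and~\eqref{eq:negmom},
\[
P_r(Z)^2\le C\E[1-t_r(y)\mid x]=2C\Pr[Z'<r\mid x],
\]
where $Z'$ is the value of $Z$ after two steps of noise. We have $Z'\ge\rho^2Z-\sigma\sqrt n\,(|v|+|v'|)$ for two copies $v,v'$ of $v$. So $Z'<r$ implies $1+\sqrt n\,(|v|+|v'|)>\rho^2(Z-r)/\sigma$. Markov's inequality for the fourth moment gives
\[
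P_r(Z)\le C\bigl(1+(Z-r)/\sigma\bigr)^{-2}.
\]
Now average Lemma~\ref{lem:calib} over $r\in[\frac12,1]$. By this bound and~\eqref{eq:nearR}, the average of $P_r(Z)$ is at most $\frac12\sigma\min(Z,1)+C\sigma1_{\{Z\ge1/2\}}$. This proves part (b).\qed

\section{Proof of Lemma~\ref{lem:eigen}}\label{app:eigen}

The case $k=0$ is trivial. Let $G=G_k$ with $k\ge1$, and let $z_0\ge0$ be its largest zero. The kernel $G(\la x,y\ra)$ is positive semidefinite. For $z\in[0,1]$ there are $n$ unit vectors in $\R^n$ with pairwise inner products $z$. Hence $G(z)\ge-1/(n-1)$.

We claim that $|G|\le1/(n-1)$ on $[0,z_0]$. We may assume $k\ge2$. Let $z_1\in[0,z_0)$ be the largest critical point of $G$. Then $G$ increases from $G(z_1)<0$ to $0$ on $[z_1,z_0]$. On $[0,z_1]$ we use Sonin's argument~\cite{Sze75}. By the Gegenbauer differential equation,
\[
\frac d{dz}\Bigl(G^2+\frac{(1-z^2)G'^2}{k(k+n-2)}\Bigr)=\frac{2(n-2)zG'^2}{k(k+n-2)}\ge0 .
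\]
So $|G|\le|G(z_1)|$ there, and the claim follows.

Put $G^+=G\cdot1_{[z_0,1]}$. Since $G$ has only real zeros, $G^+$ is convex and nondecreasing on $[-1,1]$, with $G^+(1)=1$. For $\rho'\in[-1,1]$ and $t=(1-\rho')/(1-\rho)$, it follows that
\[
|G^+(\rho')-G^+(\rho)|\le|t-1|\,(1-G^+(\rho)).
\]
By the claim and $|G|\le1$,
\[
|G(z)-G^+(z)|\le\Bigl(\frac1{n-1}+1_{\{z<0\}}\Bigr)(1-G^+(z)).
\]
When $\rho\ge1/2$, the case $\rho'<0$ forces $t\ge2$. Combining these facts gives
\[
|G(\rho')-G(\rho)|\le C\bigl(|t-1|+1/n\bigr)(1-G(\rho)),
\]
with $C$ absolute.

Now let $\rho'$ be the cosine of the angle between two $\rho$-correlated Gaussian vectors, so that $K_k=\E G_k(\rho')$. The tangent of this angle is distributed as $\sigma|X'|/(\rho|X|+\sigma N)$, where $X\in\R^n$, $X'\in\R^{n-1}$ and $N$ are independent standard Gaussians. Hence $t\to1$ in probability. By~\eqref{eq:dirichlet} with $k=1$, we have $\E t\le(n-1)/(n-2)$. Since $t\ge0$, this gives $\E|t-1|\to0$, and the lemma follows.\qed

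\end{document}
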